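\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\DeclareMathOperator{\Binom}{Binom}
\DeclareMathOperator{\defect}{defect}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Fast}{\mathsf{Fast}}
\newcommand{\Dec}{\mathsf{Decode}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{The Price of Truncating a Random Batch in Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a hard cap on the batch size must be for an arbitrary private algorithm with a random batch size to keep its privacy and accuracy, under replace-one adjacency. For Poisson sampling from $n$ records with mean batch size $b$, we show that charging the overflow probability to $\delta$ is asymptotically optimal in the worst case. If $b/n \ll \epsilon \le 1$ and $\ln n \ll \ln(1/\delta) \ll b$, the cap needed to replace every $\epsilon$-DP algorithm by an $(O(\epsilon),\delta)$-DP one is $b+(1+o(1))\sqrt{2b\ln(1/\delta)}$. If only the mean batch size is bounded, a cap of $\Omega(b^2/\log b)$ can be necessary. A cap of $O(b^2)$ suffices for every permutation-invariant pure DP algorithm with $\epsilon\le 1$, allowing unbounded computation, a constant factor in $\epsilon$ and a small constant error in total variation. The lower bounds use specially built tasks and hold against all capped algorithms.
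\end{abstract}

\section{Introduction}

Differentially private (DP) algorithms often work on a batch of random size, most commonly a Poisson sample, while the hardware that runs them allows at most a fixed number $B$ of records. Chua et al.~\cite{chua} reconcile the two by cutting off any larger batch and charging the probability of this event to $\delta$. Their argument applies to any algorithm, but it is wasteful. With mean batch size $b$ it needs $B\approx b+\sqrt{2b\ln(1/\delta)}$, and it does not preserve pure DP.

Later work does better by looking inside the algorithm. Ganesh~\cite{ganesh} shows that for a Gaussian sum an overflow only doubles the sensitivity, so it need not be counted as a failure. Dong and Ganesh~\cite{dong} adapt this to another sampler. Feldman, McMillan and Talwar~\cite{fmt} avoid the doubling by adding a random number of dummy records. All of these analyses start from a privacy guarantee for the mechanism that is applied to the batch. In general, however, the privacy of a sampled algorithm can also come from the secrecy of the sample \cite{lqs}. This leaves a basic question: is the charge to $\delta$ just a weakness of the analysis, or are there private algorithms that cannot be capped without it?

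We show that there are, and we measure how large the cap must be.
\begin{itemize}
\item For Poisson sampling, the cap of \cite{chua} is optimal in the worst case, including the constant $\sqrt2$, when $b/n\ll\epsilon\le1$ and $\ln n\ll\ln(1/\delta)\ll b$ (Theorem~\ref{thm:poisson}). This remains true if $\epsilon$ may grow by any constant factor. Theorem~\ref{thm:general} gives a less sharp bound for other batch size distributions.
\item If only the mean $b$ is bounded, the loss can be nearly quadratic. Some task on $n=\mathrm{poly}(b)$ records has a $1$-DP algorithm with mean batch size at most $b$, but needs a cap of $\Omega(b^2/\log b)$ even for $(\ln n,\frac1{8n})$-DP (Theorem~\ref{thm:quadratic}).
\item For pure DP this is the worst case, up to the logarithm. A permutation-invariant $\epsilon$-DP algorithm with $\epsilon\le1$ that reads $b$ records in expectation can be capped at any $B\ge32b^2$, with privacy $14\epsilon$ and total variation error $b/\sqrt{2B}$ (Theorem~\ref{thm:upper}). The capped algorithm need not be efficient.
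\end{itemize}
In the lower bounds the capped algorithm is arbitrary. It need not be a truncation of the original, and it may choose records adaptively, add dummies and keep its own sample secret. The hard tasks are artificial, and our results do not change the accounting for Gaussian sums. They show that the gains of \cite{ganesh,fmt} have no counterpart for general algorithms.

The idea is that rare oversized batches can be what makes an algorithm private. Our dataset holds Shamir shares \cite{shamir} of a secret, and some records also hold the whole sharing polynomial in the clear. An ordinary batch can find the secret only in such records, which leaks their presence with a small probability. An oversized batch can decode the secret from the shares, which gives the same output an innocent explanation. The difficulty is to make this work on every dataset, including those with corrupted or repeated shares, and with a batch only slightly larger than the cap.

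Secret sharing was used by Blocki et al.~\cite{blocki} to separate private from non-private query complexity; here both algorithms being compared are private. We also use the packing argument \cite{ht} and the device of mixing in a uniform output to obtain pure DP \cite{bv}. Work on timing attacks \cite{bendov,rv} studies the related problem of making the running time itself private.

\section{Problem Statement}

A dataset is a tuple $D\in\calX^n$, and all record and output spaces are finite. Two datasets are adjacent if they differ in one position. An algorithm $\calA$ is $(\epsilon,\delta)$-DP if $\Pr[\calA(D)\in E]\le e^\epsilon\Pr[\calA(D')\in E]+\delta$ for all adjacent $D,D'$ and all $E$. It is $\epsilon$-DP, or pure DP, if $\delta=0$. We write $\calA_D(y)$ for $\Pr[\calA(D)=y]$.

Algorithms read records one at a time, at positions of their choice. We count only the records read, and place no limit on computation. A \emph{$t$-sample} consists of $t$ records drawn uniformly without replacement, in random order and without their positions.

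\begin{definition}
We use three classes of algorithms.
\begin{itemize}
\item An algorithm has \textbf{cap $B$} if it never reads more than $B$ records.
\item For a distribution $\nu$ on $\{0,\ldots,n\}$, an algorithm is \textbf{$\nu$-sampled} if it draws $N\sim\nu$ and outputs a randomized function of an $N$-sample. Poisson sampling is the case $\nu=\Binom(n,p)$.
\item An algorithm is \textbf{symmetric} if permuting the dataset does not change its output distribution. This includes all $\nu$-sampled algorithms.
\end{itemize}
\end{definition}

\begin{definition}
A \textbf{task} declares some datasets valid and gives each of them a set of correct answers. An algorithm \textbf{solves} the task with probability $\alpha$ if on every valid dataset it is correct with probability at least $\alpha$.
\end{definition}

Privacy is required on all datasets, valid or not. In each lower bound the original algorithm solves a task with probability $3/4$, and no capped private algorithm solves it with probability $1/2$. In particular, none is within total variation distance $1/4$ of the original on all datasets.

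\subsection{Standard Tools}

Group privacy says that an $(\epsilon,\delta)$-DP algorithm satisfies $\Pr[\calA(D)\in E]\le e^{k\epsilon}\Pr[\calA(D')\in E]+\frac{e^{k\epsilon}-1}{e^\epsilon-1}\delta$ when $D,D'$ differ in $k$ positions. We use amplification by sampling in the following form.

\begin{lemma}[\cite{bbg}]\label{lem:amp}
If $\calM$ is $(\epsilon,\delta)$-DP on $\calX^t$, then running $\calM$ on a $t$-sample is $\left(\frac tn(e^\epsilon-1),\frac tn\delta\right)$-DP on $\calX^n$.
\end{lemma}

For $N\sim\Binom(n,p)$, $b=pn$ and an integer $k\in[b,n]$, the Chernoff bound and the method of types give
\begin{equation}\label{eq:tail}
\frac{e^{-I}}{n+1}\le\Pr[N\ge k]\le e^{-I},\qquad I=n\KL(k/n\,\|\,p)\le\frac{(k-b)^2}{b(1-p)}.
\end{equation}
Moreover $I=(1+o(1))(k-b)^2/(2b)$ if $p\to0$ and $k-b=o(b)$.

Finally, the inclusion indicators of a uniformly random $t$-subset are negatively associated \cite{jp}. Hence the Chernoff bound applies to increasing functions of disjoint sets of them \cite{dr}:

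\begin{lemma}\label{lem:na}
Fix disjoint groups of records and a threshold for each group. Let $Z$ be the number of groups from which a $t$-sample contains at least the threshold number of records. Then $\Pr[Z\le\E Z/2]\le e^{-\E Z/8}$.
\end{lemma}

\section{Our Analysis}

\subsection{Poisson Sampling}

We begin with Poisson sampling, where the answer is sharp. Part (i) below is the argument of \cite{chua}, included for comparison.

\begin{theorem}\label{thm:poisson}
Fix $L\ge1$ and $\gamma\in(0,1)$. Let $p,\epsilon,\delta$ depend on $n$, let $b=pn$, and suppose that
\[\epsilon\le1,\qquad p=o(\epsilon),\qquad \ln n=o(\ln(1/\delta)),\qquad \ln(1/\delta)=o(b).\]
Put $x=\sqrt{2b\ln(1/\delta)}$. For all large $n$:
\begin{itemize}
\item[(i)] Every $\epsilon$-DP $\Binom(n,p)$-sampled algorithm is within total variation distance $\delta$ of an $(\epsilon,\delta)$-DP algorithm with cap $b+(1+\gamma)x$.
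\item[(ii)] There is a task that an $\epsilon$-DP $\Binom(n,p)$-sampled algorithm solves with probability $3/4$, and that no $(L\epsilon,\delta)$-DP algorithm with cap $b+(1-\gamma)x$ solves with probability $1/2$.
\end{itemize}
\end{theorem}

We give the construction in enough generality to reuse it later. Its integer parameters are the cap $B$ to be defeated, an ordinary batch size $t$, an oversized batch size $w$, a number of secrets $K$, a tolerance $\ell$, and a power of two $q$. With $C_1=2^{13}$ and $C_0=8C_1+8$, we require
\begin{equation}\label{eq:params}
2\le t\le B,\qquad B+C_0(w/t)^2\ln q\le w\le n/4,\qquad 1\le K\le n,\qquad q\ge n^2,\qquad 0\le\ell\le\ln q.
\end{equation}
These conditions imply $t\ge C_0\ln q$. Of the batch size $N\sim\nu$ we require, for some $\eta\in(0,0.01]$,
\begin{equation}\label{eq:law}
\Pr[N\ge t]\ge0.99,\qquad\Pr[N\ge w]\ge\eta.
\end{equation}

Let $\F$ be the field with $q$ elements. A \emph{claim} is a pair $c=(j,g)$, where $j\in[K]$ and $g$ is a polynomial over $\F$ of degree at most $B$. Its \emph{answer} is $(j,g(0))$. Outputs lie in $([K]\times\F)\cup\{\bot\}$. A record consists of a \emph{point} $a\in\F\setminus\{0\}$, a vector of shares $z\in\F^K$, and optionally one claim. The record \emph{supports} $(j,g)$ if $g(a)=z_j$.

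A dataset is \emph{honest} for polynomials $f_1,\ldots,f_K$ of degree at most $B$ if its points are distinct, every record supports every $(j,f_j)$, and every claim in it is one of the $(j,f_j)$. The correct answers are then the pairs $(j,f_j(0))$. They are well defined because $n>B$. Our tasks will differ only in which honest datasets are valid.

For a claim $c$ and any list of records $W$, let
\[\defect(c,W)=|W|-\#\{\text{distinct points among the records of $W$ that support $c$}\}.\]
Thus the defect counts wrong shares and repeated points. Replacing one record changes it by at most $1$. Call $c$ \emph{plausible} for a dataset $D$, not necessarily honest, if a $t$-sample $W$ has $\defect(c,W)\le\ell$ with probability at least $q^{-4}$. The first lemma says that a plausible claim also fits a larger sample well.

\begin{lemma}\label{lem:scale}
Assume \eqref{eq:params}. If $c$ is plausible for $D$ and $W'$ is a $w$-sample, then $\E[\defect(c,W')]\le C_1(w/t)^2\ln q$.
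\end{lemma}
\begin{proof}
Partition the records that support $c$ into classes according to their points. Let $\phi_i=1$ if record $i$ does not support $c$, and $\phi_i=\min\{1,t(k-1)/n\}$ if it lies in a class of size $k$. Put $\Phi=\frac tn\sum_i\phi_i$.

The defect is at most the number of sampled records that do not support $c$ or have a classmate in the sample. Record $i$ is in $W'$ with probability $w/n$. Given this, it is counted with probability at most $(w/t)\phi_i$, by a union bound over its classmates. So $\E[\defect(c,W')]\le(w/t)^2\Phi$, and it remains to show $\Phi\le C_1\ln q$.

Let $W$ be a $t$-sample and let $k_0=\lfloor n/(2t)\rfloor\ge\max\{2,n/(4t)\}$. A set of $k\in[2,k_0]$ records has exactly two members in $W$ with probability at least
\[\binom k2\frac{t(t-1)}{n(n-1)}\left(1-\frac{kt}n\right)\ge\frac1{16}\left(\frac{kt}n\right)^2.\]
We form disjoint groups as follows.
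\begin{itemize}
\item Each record that does not support $c$ is a group with threshold $1$. It reaches the threshold with probability $t/n$, which is its contribution to $\Phi$.
\item Each class of size $k\in[2,k_0]$ is a group with threshold $2$. It reaches the threshold with probability at least $(kt/n)^2/16$, and contributes at most $(kt/n)^2$ to $\Phi$.
\item From each class of size $k>k_0$ we take $\lfloor k/k_0\rfloor\ge kt/n$ groups of size $k_0$ with threshold $2$. Each reaches the threshold with probability at least $1/256$, and the class contributes at most $kt/n$ to $\Phi$.
\end{itemize}
The number $Z$ of groups that reach their thresholds satisfies $Z\le\defect(c,W)$ and $\E Z\ge\Phi/256$. If $\E Z\ge2\ell$, plausibility and Lemma~\ref{lem:na} give $q^{-4}\le e^{-\E Z/8}$. Otherwise $\E Z<2\ln q$. In both cases $\E Z\le32\ln q$, so $\Phi\le2^{13}\ln q$.
\end{proof}

This lets an oversized batch recover any plausible claim privately. The algorithm $\Dec$ takes a $w$-sample $W'$, picks $j\in[K]$ uniformly, and outputs $(j,y)$, where $y\in\F$ is drawn with probability proportional to
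\[\exp\left(-\frac t{4w}\min_{g:\,g(0)=y}\defect((j,g),W')\right).\]

\begin{lemma}\label{lem:decode}
Assume \eqref{eq:params}. Then $\Dec$ is $(t/n)$-DP. If $c$ is plausible for $D$, then $\Dec(D)$ is the answer of $c$ with probability at least $1/(2K)$.
\end{lemma}
\begin{proof}
As a function of $W'$ this is the exponential mechanism \cite{mt}, and it is $\frac t{2w}$-DP. Lemma~\ref{lem:amp} gives the first statement.

Let $c=(j,g)$ and $\Delta=\defect(c,W')$. By Lemma~\ref{lem:scale} and Markov's inequality, $\Delta\le4C_1(w/t)^2\ln q$ with probability at least $3/4$. Any $g'\ne g$ agrees with $g$ on at most $B$ points. A record that supports $(j,g')$ at any other point does not support $c$, and $W'$ has at most $\Delta$ such records. So on this event
\[\defect((j,g'),W')-\Delta\ge w-B-2\Delta\ge8(w/t)\ln q.\]
If $j$ is picked, every $y\ne g(0)$ therefore has at most $q^{-2}$ times the weight of $g(0)$. The success probability is at least $\frac1K\cdot\frac34(1-\frac1q)\ge\frac1{2K}$.
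\end{proof}

We now use $\Dec$ to cover the failures of an algorithm that runs on ordinary batches.

\begin{lemma}\label{lem:cover}
Assume \eqref{eq:params} and \eqref{eq:law}. Let $\Fast$ be an algorithm that takes a $t$-sample $W$ and outputs either $\bot$ or the answer of a claim $c$ that appears in $W$ and has $\defect(c,W)\le\ell$. Suppose $\Fast$ is $(\epsilon_1,\delta_1)$-DP on $\calX^n$, with $t/n\le\epsilon_1\le1$ and $\delta_1\le\epsilon_1\eta/(6K)$. Then there is a $\nu$-sampled $2\epsilon_1$-DP algorithm $\calA$ that runs $\Fast$ with probability $0.96$.
\end{lemma}
\begin{proof}
Let $\calA$ run $\Dec$ with probability $\eta$, run $\Fast$ with probability $0.96$, output a uniform element of $[K]\times\F$ with probability $0.01$, and output $\bot$ otherwise. By \eqref{eq:law}, the branch can be chosen as a randomized function of $N$ so that $\Dec$ runs only when $N\ge w$ and $\Fast$ only when $N\ge t$. Thus $\calA$ is $\nu$-sampled.

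For adjacent $D,D'$ and any output $y$,
\[\calA_D(y)\le e^{\epsilon_1}\calA_{D'}(y)+\min\{\delta_1,\Fast_D(y)\}.\]
Since $e^{\epsilon_1}+\epsilon_1\le e^{2\epsilon_1}$, it is enough to bound the last term by $\epsilon_1\calA_{D'}(y)$. There are three cases.
\begin{itemize}
\item If $y=\bot$, then $\calA_{D'}(y)\ge0.02\ge\delta_1/\epsilon_1$.
\item If $y$ is the answer of a claim that is plausible for $D$, then the two parts of Lemma~\ref{lem:decode} give $\calA_{D'}(y)\ge\eta/(2eK)\ge\delta_1/\epsilon_1$.
\item Otherwise, a union bound over the claims in $D$ gives $\Fast_D(y)\le nq^{-4}$. This is at most $\epsilon_1/(100Kq)\le\epsilon_1\calA_{D'}(y)$, because $100nK/\epsilon_1\le100n^3\le q^3$. \qedhere
\end{itemize}
\end{proof}

It remains to choose $\Fast$ and the task so that every capped algorithm must leak about as often as $\Fast$ does.

\begin{lemma}\label{lem:hard}
Assume \eqref{eq:params} and \eqref{eq:law} with $K=1$ and $\ell\ge1$. Let $20\le\lambda\le n/t$ satisfy $6\ell\lambda^{-\ell}\le\eta$. Put $\epsilon=2\lambda t/n$ and $s=(B/t)(\sqrt\ell+10)^2$. There is a task that a $\nu$-sampled $\epsilon$-DP algorithm solves with probability $3/4$, with the following property. If an $(L\epsilon,\delta)$-DP algorithm with cap $B$ solves it with probability $1/2$, then for every $\kappa\ge1$,
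\begin{equation}\label{eq:main}
\ln\frac1{1/q+n\delta}\le\ln6+s(\ln\kappa+L\epsilon)+\frac{324L\ell\lambda}\kappa.
\end{equation}
\end{lemma}
\begin{proof}
The valid datasets are the honest ones in which at least $(\sqrt\ell+4)^2n/t$ records carry a claim. We repeatedly use Chebyshev's inequality: a binomial or hypergeometric variable with mean $\mu$ is within $4\sqrt\mu$ of $\mu$ with probability at least $15/16$.

\emph{The algorithm.} Given a $t$-sample $W$, let $u(c)$ be the number of records in $W$ that carry the claim $c$, and $v(c)$ the number that carry a different claim. Define
\[\sigma(c)=\min\{u(c),\ \ell-v(c),\ \ell-\defect(c,W)\}.\]
$\Fast$ selects at most one claim and outputs its answer. A claim with $\sigma(c)\ge1$ is selected with probability $0.9\lambda^{\sigma(c)-\ell}$, and with the remaining probability the output is $\bot$.

At most $\ell$ claims have $\sigma(c)\ge1$, since any such claim has $v(c)<\ell$. For $c\ne c'$ we have $\sigma(c)+\sigma(c')\le u(c)+\ell-v(c')\le\ell$, so at most one claim has $\sigma(c)>\ell/2$. The selection probabilities therefore sum to at most $0.9(1+(\ell-1)\lambda^{-\ell/2})\le0.95$. So $\Fast$ is well defined, and $\bot$ always has probability at least $1/\lambda$.

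Replacing one record of $W$ changes each $\sigma(c)$ by at most $1$. The probability of selecting $c$ thus falls by a factor of at most $\lambda$, unless $\sigma(c)=1$. Hence $\Fast$ is $(\ln\lambda,\ell\lambda^{1-\ell})$-DP as a function of $W$. By Lemma~\ref{lem:amp} it is $(\epsilon_1,\epsilon_1\ell\lambda^{-\ell})$-DP with $\epsilon_1=\lambda t/n$, and Lemma~\ref{lem:cover} gives a $\nu$-sampled $\epsilon$-DP algorithm.

On a valid dataset the true claim has $v(c)=\defect(c,W)=0$, and $u(c)\ge\ell$ with probability at least $15/16$. The algorithm is correct with probability at least $0.96\cdot0.9\cdot\frac{15}{16}>\frac34$.

\emph{The lower bound.} We may assume the capped algorithm reads exactly $B$ records. Fix $n$ distinct nonzero points and draw $f_1$ uniformly. Form the honest dataset in which each record carries the claim independently with probability $\rho=(\sqrt\ell+8)^2/t$. Note that $\rho\le81\ell/t\le1$.

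This dataset is valid with probability at least $15/16$. The number of claims that the algorithm sees is distributed as $\Binom(B,\rho)$, so it is at most $s$ with probability at least $15/16$. Thus with probability at least $3/8$, the algorithm is correct and sees at most $s$ claims.

Now lower the rate from $\rho$ to $\rho/\kappa$. For fixed $f_1$ and fixed coins, a transcript with $k\le s$ claims had probability $\rho^k(1-\rho)^{B-k}$, and this falls by a factor of at most $\kappa^s$. Given the transcript, the unread records carry at most $2n\rho/\kappa$ claims with probability at least $1/2$, by Markov's inequality. So with probability at least $\kappa^{-s}/6$, the algorithm is correct and the whole dataset has at most $J=s+2n\rho/\kappa$ claims.

On the dataset with no claims, the algorithm sees only $B$ values of $f_1$ at nonzero points. Given these, $f_1(0)$ is uniform, so the algorithm is correct with probability at most $1/q$. Applying group privacy for each $f_1$ and each placement of at most $J$ claims, and averaging, gives
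\[\kappa^{-s}/6\le e^{L\epsilon J}(1/q+n\delta).\]
Since $2n\rho\epsilon\le324\ell\lambda$, this implies \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Write $\xi=\ln(1/\delta)$. For (i), output a fixed value whenever the batch exceeds the cap. By \eqref{eq:tail} this has probability $\exp(-((1+\gamma)^2+o(1))\xi)\le\delta/4$. Moving each output distribution by $\delta/4$ in total variation leaves the algorithm $(\epsilon,(1+e^\epsilon)\delta/4)$-DP, and $1+e^\epsilon<4$.

For (ii), we apply Lemma~\ref{lem:hard} with
\begin{gather*}
t=\lfloor b-10\sqrt b\rfloor,\qquad B=\lfloor b+(1-\gamma)x\rfloor,\qquad w=\lceil b+(1-\gamma/2)x\rceil,\\
\lambda=\frac{\epsilon n}{2t},\qquad \ell=\left\lceil\frac{(1-\gamma/2)\xi}{\ln\lambda}\right\rceil,\qquad\eta=\Pr[N\ge w],
\end{gather*}
and with $q$ the least power of two that is at least $1/\delta$.

The assumptions give $t,B,w=(1+o(1))b=o(n)$ and $\lambda\to\infty$. They also give $\ell\to\infty$, because $\ln\lambda\le\ln n=o(\xi)$. Since $\xi=o(b)$, we have $\ln q=o(x)=o(w-B)$, so \eqref{eq:params} holds for large $n$. Chebyshev's inequality gives $\Pr[N\ge t]\ge0.99$. By \eqref{eq:tail},
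\[\eta=\exp\left(-((1-\gamma/2)^2+o(1))\xi\right)\ge6\xi e^{-(1-\gamma/2)\xi}\ge6\ell\lambda^{-\ell}.\]
So the lemma applies.

Suppose an $(L\epsilon,\delta)$-DP algorithm with cap $B$ solves the task with probability $1/2$, and take $\kappa=\lambda$. As $s=(1+o(1))\ell$, the right side of \eqref{eq:main} is
\[(1+o(1))\ell\ln\lambda+O(L\ell)=(1-\gamma/2+o(1))\xi.\]
The left side is at least $\xi-\ln(n+1)=(1-o(1))\xi$, a contradiction.
\end{proof}

\mypar{Zero-out adjacency} Suppose instead that adjacency means replacing a record by one fixed record. Replace-one privacy implies this notion with the same parameters. Conversely, $(\epsilon,\delta)$-DP under this notion implies $(2\epsilon,(1+e^\epsilon)\delta)$-DP under replace-one. As $L$ and $\gamma$ are arbitrary, Theorem~\ref{thm:poisson} holds for zero-out adjacency too.

\mypar{Observable counts} Consider an algorithm with no cap that stays private when the number of records it reads is published, in the spirit of \cite{fmt,bendov}. Aborting when this number would exceed $B$ is then post-processing. So our lower bounds also apply to such an algorithm if, on valid datasets, it is correct with probability $3/4$ and reads at most $B$ records with probability $3/4$.

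\subsection{Other Batch Size Distributions}

The construction uses only two facts about $\nu$, so it yields a non-asymptotic bound for other distributions. Here $\epsilon$ is of the order of the sampling rate, as it is for a constant-$\epsilon$ mechanism after amplification.

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ for which the following holds. Let $L\ge1$, let $\nu$ satisfy \eqref{eq:law}, and suppose that the integers $t,B,w$ satisfy
\[2\le t\le B,\qquad B+CL(w/t)^2\ln(n/\eta)\le w\le n/20.\]
Put $\epsilon=40t/n$. There is a task that a $\nu$-sampled $\epsilon$-DP algorithm solves with probability $3/4$, such that every $(L\epsilon,\delta)$-DP algorithm with cap $B$ that solves it with probability $1/2$ has $\delta\ge\eta^{CL}/n$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:hard} with $\lambda=20$, $\ell=\lceil\ln(1/\eta)\rceil$ and $\kappa=1$. Then $6\ell\lambda^{-\ell}\le e^{-\ell}\le\eta$. Also $s\epsilon\le121\ell\cdot40B/n=O(\ell)$, so the right side of \eqref{eq:main} is at most $C_2L\ln(1/\eta)$ for an absolute constant $C_2\ge1$. Let $q$ be the least power of two that is at least $(n/\eta)^{2C_2L}$. Then \eqref{eq:params} holds if $C$ is large enough, and \eqref{eq:main} gives $n\delta\ge\eta^{C_2L}-1/q\ge\eta^{C_2L}/2\ge\eta^{CL}$.
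\end{proof}

\mypar{Poisson sampling with $\epsilon=\Theta(p)$} Fix $L$, and let $p\le1/40$ and $\ln n=o(\min\{b,\ln(1/\delta)\})$. Put $x=c\min\{b,\sqrt{b\ln(1/\delta)}\}$, and take $t=\lfloor b/2\rfloor$, $B=\lfloor b+x\rfloor$ and $w=\lceil b+2x\rceil$. By \eqref{eq:tail}, condition \eqref{eq:law} holds with $\ln(1/\eta)=O(x^2/b+\ln n)$. For a small enough constant $c=c(L)>0$ and large $n$, the theorem applies and $\delta<\eta^{CL}/n$. So the cap must exceed $b+x$. In particular, keeping pure DP can require wasting a constant fraction of the batch.

\subsection{Bounded Expected Batch Size}

Last, we suppose that only the mean batch size is bounded. Without privacy, Markov's inequality shows that a cap of $O(b)$ is enough for any constant error. With privacy it is not.

\begin{theorem}\label{thm:quadratic}
There is a constant $c>0$ such that for all large $b$, there are a dataset size $n=O(b^6)$, a distribution $\nu$ with mean at most $b$, and a task with the following properties. A $\nu$-sampled $1$-DP algorithm solves it with probability $3/4$. No $(\ln n,\frac1{8n})$-DP algorithm with cap $cb^2/\ln b$ solves it with probability $1/2$.
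\end{theorem}
\begin{proof}
Set
\[t=\lfloor b/2\rfloor,\quad B=\lfloor cb^2/\ln b\rfloor,\quad w=2B,\quad\eta=t/w,\quad K=4B^2,\quad n=12Kw,\quad\ell=0,\]
and let $q$ be the power of two in $(8n^2,16n^2]$. As $\ln q=O(\ln b)$, condition \eqref{eq:params} holds for small $c$ and large $b$. Let $N=w$ with probability $\eta$ and $N=t$ otherwise. Then \eqref{eq:law} holds and $\E N\le b$. The valid datasets are the honest ones in which every record carries a claim.

$\Fast$ takes a $t$-sample $W$. If the first record carries a claim with defect $0$ in $W$, it outputs that claim's answer, and otherwise it outputs $\bot$. It is always correct on valid datasets. It reads any given record with probability $t/n$, so it is $(0,t/n)$-DP. Since $t/n=\eta/(12K)$, Lemma~\ref{lem:cover} with $\epsilon_1=1/2$ gives the required algorithm.

Now suppose a $(\ln n,\frac1{8n})$-DP algorithm with cap $B$ solves the task with probability $1/2$. Fix distinct points and draw $f_1,\ldots,f_K$ uniformly. Give record $i$ the claim $(j_i,f_{j_i})$, where the labels $j_i$ are independent and uniform on $[K]$. The algorithm sees some label twice with probability at most $B^2/(2K)=1/8$. If it never sees label $j$, then $f_j(0)$ is uniform given its view, so it answers correctly with an unseen label with probability at most $1/q\le1/8$. Let $E_{ij}$ be the event that it sees label $j$ at record $i$ and nowhere else, and outputs $(j,f_j(0))$. We have shown $\sum_{i,j}\Pr[E_{ij}]\ge1/4$.

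Let $\Pr_{ij}$ refer to the experiment where $j_i=j$ and all other labels are uniform on $[K]\setminus\{j\}$. Fix the polynomials and the coins. A transcript in $E_{ij}$ with $k$ reads has probability $K^{-k}$ in the first experiment and $(K-1)^{-(k-1)}$ in the second. Hence $\Pr[E_{ij}]\le\Pr_{ij}[E_{ij}]/K$.

In the second experiment, erasing the claim of record $i$ gives an adjacent dataset in which no claim contains $f_j$. There the algorithm outputs $(j,f_j(0))$ with probability at most $1/q$. Privacy gives $\Pr_{ij}[E_{ij}]\le\frac nq+\frac1{8n}<\frac1{4n}$. Summing over the $nK$ pairs gives $\sum_{i,j}\Pr[E_{ij}]<1/4$, a contradiction.
\end{proof}

The value of $\delta$ here is optimal up to a constant, since outputting the answer of one random record's claim is $(0,1/n)$-DP.

The next theorem shows that the exponent $2$ cannot be raised, even if the batch size depends on the data. Its proof combines two familiar devices: replicating records and applying group privacy, as in \cite{su}, and taking a Lipschitz envelope of output probabilities, as in \cite{bcsz}.

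\begin{theorem}\label{thm:upper}
Let $\calA$ be a symmetric $(\epsilon,\delta)$-DP algorithm with $0<\epsilon\le1$ that reads at most $b>0$ records in expectation on every dataset. Let $B$ be an integer with $32b^2\le B\le n$. In each of the following cases there is an algorithm $\calA'$ with cap $B$ that is within total variation distance $b/\sqrt{2B}$ of $\calA$ on every dataset.
\begin{itemize}
\item[(i)] If $\epsilon\lceil n/B\rceil\le1$, then $\calA'$ can be taken $(4\epsilon,4\delta)$-DP.
\item[(ii)] If $\delta=0$, then $\calA'$ can be taken $14\epsilon$-DP, however large $n$ is.
\end{itemize}
\end{theorem}
\begin{proof}
By symmetry we may permute the dataset at random before running $\calA$. So we may assume that $\calA$ is shown the records in a uniformly random order, without their positions, and decides when to stop. Let $\tau$ be the number it reads. Let $\pi(y\mid x_1,\ldots,x_k)$ be the probability that, when shown $x_1,\ldots,x_k$, it stops after exactly these records and outputs $y$. Then
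\begin{equation}\label{eq:expand}
\calA_D(y)=\sum_{k=0}^n\frac{(n-k)!}{n!}\sum_{i_1,\ldots,i_k\text{ distinct}}\pi(y\mid D_{i_1},\ldots,D_{i_k}).
\end{equation}

Let $r=\lceil n/B\rceil\le2n/B$, and split $[n]$ into $B$ blocks, each of size $r$ or $r-1$. For $S\in\calX^B$, let $D(S)$ be the dataset whose $j$th block is filled with copies of $S_j$. Define
\[P_S(y)=\calA_{D(S)}(y),\qquad G_S(y)=\Pr[\calA(D(S))=y\text{ and no block is read twice}].\]
Two distinct random positions share a block with probability at most $\frac{r-1}{n-1}\le\frac1B$. So $k$ distinct random positions lie in distinct blocks with some probability $c_k\ge1-k^2/(2B)$. Together with $\Pr[\tau>4b]\le1/4$, this shows that every $G_S$ has total mass at least $1/2$.

We will build a mechanism $\calM$ on $\calX^B$ with $\calM_S(y)\ge G_S(y)$ for all $S,y$, and let $\calA'$ run $\calM$ on a $B$-sample $S$ of $D$. Any such $\calM$ is accurate. Indeed, any $k$ fixed entries of $S$ form a $k$-sample of $D$. Restricting \eqref{eq:expand} for $D(S)$ to positions in distinct blocks therefore gives
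\[\E_S\,G_S(y)=\sum_kc_k\Pr[\calA(D)=y,\ \tau=k].\]
This is a lower bound on both $\calA_D(y)$ and $\calA'_D(y)$. Their total variation distance is thus at most
\[\E[1-c_\tau]\le\E\min\{1,\tau^2/(2B)\}\le\E[\tau]/\sqrt{2B}\le b/\sqrt{2B}.\]

If $\epsilon r\le1$, take $\calM_S=P_S$. By group privacy this is $(\epsilon r,2r\delta)$-DP, and Lemma~\ref{lem:amp} shows that $\calA'$ is $(4\epsilon,4\delta)$-DP. This proves (i), and also (ii) in this case.

Now let $\delta=0$ and $\epsilon r>1$. Put $h=\lfloor1/\epsilon\rfloor\le r-1$ and $\theta=(r/h)e^{\epsilon h}$. Since $\epsilon h\in(1/2,1]$, we have $1\le\theta\le2\sqrt e\,\epsilon r$. We claim that if $S,S'$ differ in $d=d(S,S')$ entries, then
\begin{equation}\label{eq:envelope}
G_{S'}(y)\le\theta^dP_S(y).
\end{equation}
To prove this, start from $D(S)$, and for each $j$ with $S_j\ne S'_j$ overwrite just $h$ positions of block $j$ with $S'_j$. Call the result $D^*$. Fix a sequence of distinct blocks and consider all ways to pick one position in each. At least an $(h/r)^d$ fraction of these choices pick an overwritten position in every changed block they visit. Such choices show the same records in $D^*$ as every choice shows in $D(S')$. By \eqref{eq:expand} and group privacy,
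\[(h/r)^dG_{S'}(y)\le\calA_{D^*}(y)\le e^{\epsilon hd}P_S(y),\]
which is \eqref{eq:envelope}.

Define $F_S(y)=\max_{S'}\theta^{-d(S,S')}G_{S'}(y)$. Then $G_S\le F_S\le P_S$, so $F_S$ has total mass in $[1/2,1]$. By the triangle inequality, changing one entry of $S$ changes $F_S(y)$ by a factor of at most $\theta$. Let $\calM_S$ be $F_S$ normalized to a probability distribution. Then $\calM_S\ge G_S$ and $\calM$ is $\ln(2\theta)$-DP. By Lemma~\ref{lem:amp}, $\calA'$ is pure DP with parameter at most $2\theta B/n\le8\sqrt e\,\epsilon<14\epsilon$.
\end{proof}

In case (i), $\calA'$ just runs $\calA$ once on the replicated batch. In case (ii) we do not know an efficient implementation.

\mypar{Symmetry is needed} Suppose the sampled algorithm also sees the positions of its records. Fix distinct nonzero points $a_1,\ldots,a_n$, require valid datasets to use them in order, and let the algorithm overwrite the point of record $i$ with $a_i$. All classes in the proof of Lemma~\ref{lem:scale} then have size one, so its bound improves to $C_1(w/t)\ln q$. The later proofs, up to and including Theorem~\ref{thm:general}, go through with $w/t$ in place of $(w/t)^2$.

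Fix $L$ and take $t=\lceil4CL\ln n\rceil$, $w=\lfloor n/20\rfloor$ and $B=\lfloor w/2\rfloor$. Let $N=w$ with probability $\eta=t/w$ and $N=t$ otherwise. For large $n$ this gives a task with a pure DP algorithm, $\epsilon=40t/n$, that reads $O(L\log n)$ records in expectation. Every $(L\epsilon,n^{-CL-2})$-DP algorithm for the task needs a cap of $\Omega(n)$.

\mypar{Tightness of the bounds} Theorem~\ref{thm:poisson} is sharp in its range, and Theorems~\ref{thm:quadratic} and~\ref{thm:upper}(ii) match up to a factor of $\log b$. Two cases remain open. For keeping pure DP under Poisson sampling, we show only that the worst-case cap lies between $(1+\Omega(1))b$ and $O(b^2)$. For an algorithm that is only $(\epsilon,\delta)$-DP to begin with, Theorem~\ref{thm:upper}(i) gives a cap of $O(b^2+\epsilon n)$, and we do not know whether any dependence on $n$ is needed.

\end{document}
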